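\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E\,}
\newcommand{\g}{\gamma}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\bx}{\mathbf x}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{On cut-off functions acting on vector-valued Gaussian sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Gaussian sums, Lipschitz retractions, Lipschitz extension, type 2, cotype 2, Banach--Mazur distance}
\subjclass[2020]{Primary: 46C15, Secondary: 46B09, 46B80, 60H15}

\begin{abstract}
Call a function $f$ between subsets of real Banach spaces $\g$-Lipschitz with constant $K$ if
$$\E\Big\|\sum_j \g_j\big(f(x_j)-f(y_j)\big)\Big\|^2\le K^2\,\E\Big\|\sum_j\g_j(x_j-y_j)\Big\|^2$$
for all finite sequences in its domain, the $\g_j$ being independent standard Gaussian variables. We show that three conditions on a Banach space $X$ are equivalent:
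\begin{enumerate}
\item Some bounded $\g$-Lipschitz function $X\to X$ is the identity on the unit ball.
\item Every $\g$-Lipschitz function from the unit ball of $X$ into any Banach space has a $\g$-Lipschitz extension to $X$.
\item $X$ has an equivalent Hilbert norm.
\end{enumerate}
If the function in (1) has constant $K$ and is bounded by $R$, the distance from $X$ to a Hilbert space is at most $(2R)^{CK^2}$. For $K\ge4$ this is optimal up to the absolute constant $C$. For the wider class of $L^2_\g$-Lipschitz functions, used in the theory of stochastic evolution equations, each of (1) and (2) characterizes type $2$.
\end{abstract}

\maketitle

Let $X$ and $Y$ be nonzero real Banach spaces, let $B$ be the closed unit ball of $X$, and let $\g_1,\g_2,\dots$ be independent standard Gaussian variables. We call a function $f$ from a subset of $X$ into $Y$ \emph{$\g$-Lipschitz} with constant $K$ if
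\begin{equation}\label{def}
\E\Big\|\sum_{j=1}^n \g_j\big(f(x_j)-f(y_j)\big)\Big\|^2\le K^2\,\E\Big\|\sum_{j=1}^n\g_j(x_j-y_j)\Big\|^2
\end{equation}
for all finite sequences in its domain. Following \cite{NVW}, up to normalization, we call $f$ \emph{$L^2_\g$-Lipschitz} with constant $K$ if this holds with the larger right-hand side
$$K^2\max\Big\{\E\Big\|\sum_{j=1}^n\g_j(x_j-y_j)\Big\|^2,\ \sum_{j=1}^n\|x_j-y_j\|^2\Big\}.$$
In either case $f$ is Lipschitz with constant $K$.

Van Neerven and Veraar \cite{NV} showed that $X$ must be isomorphic to a Hilbert space if \emph{all} $1$-Lipschitz functions $X\to X$ satisfy \eqref{def} with a common constant. A localization argument needs just \emph{one} such function, namely a \emph{cut-off}: a bounded function $X\to X$ which is the identity on $B$. We ask which spaces have a $\g$-Lipschitz cut-off.

\begin{theorem}\label{thm1}
For a Banach space $X$, each of the conditions below implies the others:
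\begin{enumerate}
\item[(i)] There is a $\g$-Lipschitz retraction of $X$ onto $B$.
\item[(ii)] There is a $\g$-Lipschitz cut-off on $X$.
\item[(iii)] For some $1\le R<t$ there is a $\g$-Lipschitz function $f:tB\to RB$ which is the identity on $B$.
\item[(iv)] $X$ has an equivalent Hilbert norm.
\end{enumerate}
With $L^2_\g$-Lipschitz in place of $\g$-Lipschitz, each of {\rm (i)}, {\rm (ii)}, {\rm (iii)} holds if and only if $X$ has type $2$.
\end{theorem}

We first fix some notation; the standard facts about Gaussian sums used below are in \cite{DJT,HNVW}. By a \emph{random vector} we mean a function $\phi$ from a finite probability space $(S,\mu)$ into a Banach space. We write $\|\phi\|_2$ and $\|\phi\|_\infty$ for its Bochner norms, and put
$$\|\phi\|_\g:=\Big(\E\Big\|\sum_{s\in S}\g_s\,\mu(\{s\})^{\frac12}\phi(s)\Big\|^2\Big)^{\frac12}.$$
The Gaussian type $2$ and cotype $2$ constants are the best constants in $\|\phi\|_\g\le T_2^\g(X)\|\phi\|_2$ and $\|\phi\|_2\le C_2^\g(X)\|\phi\|_\g$. Kwapie\'n's theorem \cite{Kw} states that the Banach--Mazur distance $d_X$ from $X$ to a Hilbert space is at most $T_2^\g(X)C_2^\g(X)$.

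By covariance domination, $\|\phi\|_\g\le\|\psi\|_\g$ whenever $\E\ip{\phi}{x^*}^2\le\E\ip{\psi}{x^*}^2$ for all $x^*\in X^*$. Hence $\|\phi\|_\g$ depends only on these second moments, and it does not increase when a contraction of $L^2(S)$ is applied to $\phi$. In particular $\|\E\phi\|\le\|\phi\|_\g$.

Let $N(\phi)$ stand for $\|\phi\|_\g$ in the $\g$-Lipschitz case and for $\max\{\|\phi\|_\g,\|\phi\|_2\}$ in the $L^2_\g$-Lipschitz case. For constants we have $N(x)=\|x\|$. Both definitions take the form
\begin{equation}\label{N}
N\big(f(\phi)-f(\psi)\big)\le K\,N(\phi-\psi).
\end{equation}
This is immediate for uniform $\mu$. It follows for rational weights by repeating vectors, and for arbitrary weights by continuity. We say that $f$ is \emph{$N$-Lipschitz} when treating both cases at once. Compositions of $N$-Lipschitz functions are $N$-Lipschitz.

The letters $c,C$ denote positive absolute constants, and $r_1,r_2,\dots$ are independent Rademacher variables. The numbers $\kappa_m:=(\E\max_{i\le m}\g_i^2)^{1/2}$ satisfy $c\log m\le\kappa_m^2\le m$, and in every Banach space
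\begin{equation}\label{max}
\frac{\kappa_m^2}{m}\sum_{i=1}^m\|z_i\|^2\le\E\Big\|\sum_{i=1}^m\g_iz_i\Big\|^2.
\end{equation}
To see this, let $I$ be the index at which $|\g_i|$ is largest. Averaging over the signs of the $\g_i$ shows that the right-hand side is at least $\E\g_I^2\|z_I\|^2$, and $I$ is uniformly distributed and independent of $|\g_I|$.

The proof of Theorem \ref{thm1} rests on a criterion which yields type and cotype together. We write $x^{(j)}$ for the $n$-tuple with $x$ in position $j$ and zeros elsewhere.

\begin{lemma}\label{crit}
Suppose that $v_1,\dots,v_n:B^n\to X$ and $\Lambda\ge0$ satisfy
\begin{enumerate}
\item[(a)] $\frac1n\sum_{j}\|v_j(\bx)\|^2\le\frac1{16}$ for all $\bx\in B^n$;
\item[(b)] $\|v_j(x^{(j)})-x\|\le\frac14$ for all $j$ and all $x\in B$;
\item[(c)] for all $j$ and all $B$-valued random vectors $\phi_k,\psi_k$,
$$N\big(v_j(\phi_1,\dots,\phi_n)-v_j(\psi_1,\dots,\psi_n)\big)\le\Lambda\sum_{k=1}^nN(\phi_k-\psi_k).$$
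\end{enumerate}
Then $T_2^\g(X)\le2n\Lambda$. If $N=\|\cdot\|_\g$, then also $C_2^\g(X)\le2n\Lambda$.
\end{lemma}

\begin{proof}
Let $T_d\le\sqrt d$ be the Gaussian type $2$ constant computed with at most $d$ vectors. Consider random vectors $\xi$ with values in the unit sphere, defined on a space $S$ with at most $d$ points. Every Gaussian sum of at most $d$ nonzero vectors with $\sum_s\|x_s\|^2=1$ comes from such a $\xi$, by taking $\mu(\{s\})=\|x_s\|^2$. So $T_d$ is the supremum of $\|\xi\|_\g$, and $1/C_2^\g(X)$ is its infimum over all $d$ and $\xi$.

Fix $\xi$ and let $\xi_1,\dots,\xi_n$ be independent copies of it. By (a) there is an index $j$ with $\|v_j(\xi_1,\dots,\xi_n)\|_2\le\frac14$. We apply Fubini's theorem to this inequality in two ways.

First we freeze all variables except the $j$-th. There are unit vectors $x_k$, $k\ne j$, such that $\zeta:=v_j(x_1,\dots,\xi,\dots,x_n)$ satisfies $\|\zeta\|_2\le\frac14$. Both $\zeta$ and $\zeta_0:=v_j(\xi^{(j)})$ are defined on $S$, so (b) and (c) give
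$$\|\xi\|_\g\le\|\xi-\zeta_0\|_\g+\|\zeta_0-\zeta\|_\g+\|\zeta\|_\g\le\tfrac14T_d+n\Lambda+\tfrac14T_d.$$
Taking the supremum over $\xi$ we find $T_d\le2n\Lambda$ for every $d$.

Next we freeze only the $j$-th variable. There is a unit vector $x$ such that $\zeta':=v_j(\xi_1,\dots,x,\dots,\xi_n)$ satisfies $\|\zeta'\|_2\le\frac14$. By (b), $\|v_j(x^{(j)})\|\ge\frac34$. If $N=\|\cdot\|_\g$, then (c) gives
$$\tfrac12\le\|\E\zeta'-v_j(x^{(j)})\|\le\|\zeta'-v_j(x^{(j)})\|_\g\le n\Lambda\|\xi\|_\g,$$
which is the cotype estimate.
\end{proof}

The functions $v_j$ will be built from averages of increments of $f$. Such averages go back to Lindenstrauss's work on nonlinear projections \cite{Li}. In the next lemma, $\infty B$ means $X$.

\begin{lemma}\label{gadget}
Let $1\le\rho\le\infty$ and let $L\ge1$ be an integer. Let $f:L\rho B\to RB$ be $N$-Lipschitz with constant $K$ and equal to the identity on $B$. For $b,v\in\rho B$ put
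$$g(b,v):=\frac1L\sum_{l=0}^{L-1}\big(f(lb+v)-f(lb)\big).$$
Then for $x\in B$, and for random vectors with values in $\rho B$,
\begin{gather}
\|g(0,x)-g(x,x)-x\|\le R/L,\label{g1}\\
N\big(g(\beta,\phi)-g(\beta',\phi')\big)\le K\,N(\phi-\phi')+KL\,N(\beta-\beta').\label{g2}
\end{gather}
If $v\in\rho B$ is fixed and $\beta$ is any $\rho B$-valued function of $r_1,\dots,r_m$, the vectors $z_i:=2\,\E[r_i\,g(\beta,v)]$ satisfy
\begin{equation}\label{g3}
\Big(\frac1m\sum_{i=1}^m\|z_i\|^2\Big)^{\frac12}\le\frac{2K}{\kappa_m}\|v\|.
\end{equation}
\end{lemma}

\begin{proof}
We have $g(0,x)=x$ and, by telescoping, $g(x,x)=f(Lx)/L$. This gives \eqref{g1}. Estimate \eqref{g2} follows from \eqref{N} and $\frac1L\sum_{l<L}2l\le L$. Finally, $\sum_ir_iz_i$ is the image of $2g(\beta,v)$ under the orthogonal projection onto the span of the $r_i$, and $g(\beta,0)=0$. Therefore
$$\Big(\E\Big\|\sum_i\g_iz_i\Big\|^2\Big)^{\frac12}=\Big\|\sum_ir_iz_i\Big\|_\g\le2\|g(\beta,v)-g(\beta,0)\|_\g\le2K\|v\|,$$
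and \eqref{g3} follows from \eqref{max}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
The radial retraction $x\mapsto x/\max\{1,\|x\|\}$ is $2$-Lipschitz. It is therefore $\g$-Lipschitz with constant $2T_2^\g(X)C_2^\g(X)$, and $L^2_\g$-Lipschitz with constant $2T_2^\g(X)$, whenever these numbers are finite. In both versions it is clear that (i)$\Rightarrow$(ii)$\Rightarrow$(iii). By Kwapie\'n's theorem it remains to deduce the hypotheses of Lemma \ref{crit} from (iii).

Put $\lambda:=t/R>1$. The function $f_k(x):=\lambda^kf(\lambda^{-k}x)$ maps $\lambda^{k+1}RB$ into $\lambda^kRB$ and is the identity on $B$. The compositions $f_0\circ\dots\circ f_k$ thus provide, for every $s\ge1$, an $N$-Lipschitz function $F_s:sB\to RB$ which is the identity on $B$.

Let $L:=\lceil4R\rceil$, let $K$ be the constant of $F_{LR}$, and form $g$ from $F_{LR}$ as in Lemma \ref{gadget}, with $\rho=R$. Then choose $n$ with $\kappa_n\ge8KR$, and define
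$$v_j(x_1,\dots,x_n):=2\,\E\Big[r_j\,g\Big(F_n\Big(\sum_{k=1}^n\one_{\{r_k=-1\}}x_k\Big),\,F_n\Big(\sum_{k=1}^nx_k\Big)\Big)\Big].$$
Condition (a) follows from \eqref{g3}. Since $v_j(x^{(j)})=g(0,x)-g(x,x)$, condition (b) follows from \eqref{g1}. Applying \eqref{g2} for each fixed choice of signs gives (c) with a finite $\Lambda$.
\end{proof}

For a cut-off with constant $K$ and bound $R$, this proof needs $n$ to be exponential in $K^2R^2$. Iterating the construction along a tree gives the correct dependence on both parameters. Note that always $K,R\ge1$.

\begin{theorem}\label{thm2}
Let $f$ be a cut-off on $X$ with values in $RB$.
\begin{enumerate}
\item[(i)] If $f$ is $\g$-Lipschitz with constant $K$, then $d_X\le(2R)^{CK^2}$.
\item[(ii)] If $f$ is $L^2_\g$-Lipschitz with constant $K$, then $T_2^\g(X)\le8KR^2$.
\end{enumerate}
For all $K\ge4$ and $R\ge1$ there is a finite-dimensional space $X$ which has a cut-off as in {\rm (i)} and satisfies $d_X\ge(2R)^{K^2/16}$.
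\end{theorem}

\begin{proof}
(i): Let $m$ be the least integer with $\kappa_m\ge4K$, so that $4K\le m\le e^{CK^2}$. Put $q:=\lceil\log_2(4R)\rceil$ and $n:=m^q$. Then
$$2^{-q}R\le\tfrac14,\qquad(4K)^q\le n\le(2R)^{CK^2}.$$
Form $g$ from $f$ with $\rho=\infty$ and $L=n$. Index the entries of $\bx\in B^n$ by the words of length $q$ in the alphabet $\{1,\dots,m\}$. For a word $w$ of length at most $q$, let $s_w$ be the sum of the entries whose index begins with $w$. Define $v_w=v_w(\bx)$ recursively by
$$v_\emptyset:=f(s_\emptyset),\qquad v_{wi}:=2\,\E\Big[r_i\,g\Big(\sum_{k=1}^m\one_{\{r_k=-1\}}s_{wk},\,v_w\Big)\Big],\quad i=1,\dots,m.$$
We check the hypotheses of Lemma \ref{crit} for the $n$ functions indexed by words of length $q$.

By \eqref{g3}, $\frac1m\sum_i\|v_{wi}\|^2\le\frac14\|v_w\|^2$. Since $\|v_\emptyset\|\le R$, this proves (a).

Let $\bx=x^{(j)}$. Then $v_\emptyset=x$, and for every initial segment $wi$ of the word $j$ we have $v_{wi}=g(0,v_w)-g(x,v_w)$. By \eqref{g1} and \eqref{g2},
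$$\|v_{wi}-x\|\le2K\|v_w-x\|+R/n.$$
It follows that $\|v_j-x\|\le(2K)^qR/n\le2^{-q}R$, which proves (b).

Let $\Lambda_l$ be the best constant in (c) for words of length $l$. We have $\Lambda_0\le K\le n$. For fixed signs, the first argument of $g$ is a sum of entries of $\bx$ with distinct indices, so \eqref{g2} gives $\Lambda_{l+1}\le2K\Lambda_l+2Kn$. By induction $\Lambda_l\le(4K)^ln$, and hence $\Lambda_q\le n^2$. Lemma \ref{crit} and Kwapie\'n's theorem now give $d_X\le4n^6$, and (i) follows.

(ii): We use the first-order projection of Hoeffding \cite{Ho}. Let $\xi_1,\dots,\xi_M$ be independent copies of a symmetric random vector $\xi$ in $X$, and put $b:=\xi_2+\dots+\xi_M$. For any function $u$ from $X$ into a Banach space, set
\begin{equation}\label{sharp}
u^\sharp(y):=\tfrac12\,\E\big[u(b+y)-u(b-y)\big].
\end{equation}
Then $u^\sharp(\xi_i)$ is the image of $u(\xi_1+\dots+\xi_M)$ under the orthogonal projection onto the odd functions of $\xi_i$. These $M$ subspaces are mutually orthogonal, so Bessel's inequality and covariance domination yield
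\begin{equation}\label{hoeff}
\|u^\sharp(\xi)\|_\g\le M^{-\frac12}\|u(\xi_1+\dots+\xi_M)\|_\g.
\end{equation}

By Theorem \ref{thm1}, $T:=T_2^\g(X)$ is finite. It is the supremum of $\|\xi\|_\g$ over symmetric $\xi$ with values in the unit sphere, since multiplication by an independent sign does not change $\|\xi\|_\g$. For $y\in B$,
$$y-f^\sharp(y)=\tfrac12\sum_{\sigma=\pm1}\sigma\,\E\big[f(\sigma y)-f(b+\sigma y)\big].$$
Applying \eqref{N} for each fixed value of $b$ gives $\|\xi-f^\sharp(\xi)\|_\g\le K(M-1)$. With \eqref{hoeff} we obtain $T\le K(M-1)+M^{-1/2}RT$. The choice $M=\lceil4R^2\rceil$ proves (ii).

For the last assertion, let $p:=K^2/4\ge4$ and $d:=\lfloor(2R)^p\rfloor$. Writing $|\cdot|_p$ for the $l^p$-norm, let $X$ be $\R^d$ with the norm
$$\|x\|:=\max\{|x|_\infty,\tfrac12|x|_p\},$$
which lies between $\frac12|x|_p$ and $|x|_p$. Let $f$ truncate each coordinate to $[-1,1]$. This is a cut-off with values in $RB$. The inequalities
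$$\Big|\Big(\sum_jz_j^2\Big)^{\frac12}\Big|_p\le\Big(\E\Big|\sum_j\g_jz_j\Big|_p^2\Big)^{\frac12}\le\sqrt p\,\Big|\Big(\sum_jz_j^2\Big)^{\frac12}\Big|_p,$$
with squares and roots taken coordinatewise, show that $f$ is $\g$-Lipschitz on $X$ with constant $2\sqrt p=K$. The standard basis vectors satisfy $\|e_i\|=1$ and $\|\sum_i\pm e_i\|\le R$. By the parallelogram law,
$$d_X\ge\sqrt d/R\ge(2R)^{\frac p2-1}\ge(2R)^{K^2/16}.$$
\end{proof}

The case $R=1$ concerns retractions onto $B$. The $\g$-Lipschitz constant of any such retraction is at least $c\sqrt{\log d_X}$, and this order is attained. The best $L^2_\g$-Lipschitz constant lies between $\frac18T_2^\g(X)$ and $2T_2^\g(X)$, so for that class the radial retraction is optimal up to a factor $16$.

Suppose that \eqref{def} holds with the $\g_j$ replaced by i.i.d.\ variables of mean zero and variance one. Repeating each pair $(x_j,y_j)$ many times and using the finite-dimensional central limit theorem, with convergence of second moments, we recover \eqref{def} with the same $K$. Conversely, under Theorem \ref{thm1}(iv) all Lipschitz functions $X\to X$ satisfy the modified inequality. Thus the equivalence of (i)--(iv) in Theorem \ref{thm1}, and the bound in Theorem \ref{thm2}(i), hold for all such variables.

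\medskip
The closest earlier result is \cite[Theorem 1]{NV}. Its proof designs a Lipschitz function to suit the vectors under consideration, and needs \eqref{def} only for $y_j=0$. In our setting the function is given, and its values outside $B$ are unknown. The case $y_j=0$ also carries no information here: by the contraction principle, the radial retraction satisfies it with $K=1$ in every Banach space. The Rademacher version of \eqref{def} has recently been studied by Ruiz-Casternado \cite{RC} in the language of sequence classes. Theorem \ref{thm1} may also be compared with the theorem of de Figueiredo and Karlovitz \cite{FK} that, in dimension at least three, the radial retraction is nonexpansive only for inner product norms. That result concerns one particular retraction and the constant $1$.

\medskip
We turn to the extension of functions defined on $B$. A retraction provides such extensions, but conceivably each function could be extended by a method of its own. The next theorem rules this out. A \emph{quadratic polynomial} is a function $P(x)=Q(x,x)$ with $Q$ bounded, symmetric and bilinear.

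\begin{theorem}\label{thm3}
Let $X$ be a Banach space.
\begin{enumerate}
\item[(i)] $X$ has type $2$ if and only if, for every Banach space $Y$, every $L^2_\g$-Lipschitz function $B\to Y$ has an $L^2_\g$-Lipschitz extension $X\to Y$.
\item[(ii)] $X$ has an equivalent Hilbert norm if and only if, for every Banach space $Y$, every $\g$-Lipschitz function $B\to Y$ has a $\g$-Lipschitz extension $X\to Y$.
\end{enumerate}
When one of these extension properties fails, there are a space $Y$ and a quadratic polynomial $P:X\to Y$ which is $\g$-Lipschitz on bounded sets, but agrees on no ball with a function $X\to Y$ of the class in question. One may take $Y=X$ in {\rm (ii)} if $X$ has type $2$, and in both parts if $X$ is an infinite-dimensional $L^p$-space with $1\le p<2$.
\end{theorem}

Two lemmas prepare the proof. The first bounds the constant of an extension from below. From now on, $\xi'$ denotes an independent copy of $\xi$.

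\begin{lemma}\label{obstr}
Let $Q:X\times X\to Y$ be symmetric and bilinear. Let $F:X\to Y$ be $L^2_\g$-Lipschitz with constant $K$, and assume that $F(x)=Q(x,x)$ on $2B$. Then for every symmetric $B$-valued random vector $\xi$, every function $\eta:B\times B\to Y^*$ and every integer $M\ge1$,
$$2\,\E\ip{Q(\xi,\xi')}{\eta(\xi,\xi')}\le KM\|\eta(\xi,\xi')\|_\g+KM^{-\frac12}\max_x\|\eta(x,\xi')\|_\g,$$
where $x$ runs through the values of $\xi$.
\end{lemma}

\begin{proof}
For $x\in B$ put $u_x(y):=\frac14(F(y+x)-F(y-x))$, and define $b$ and $u_x^\sharp$ as in \eqref{sharp}. By \eqref{N}, $\|u_x(\phi)\|_\g\le K/2$ for every random vector $\phi$. So \eqref{hoeff} gives
$$\|u_x^\sharp(\xi')\|_\g\le\tfrac12KM^{-\frac12}.$$
For $x,y\in B$, polarization gives
$$Q(x,y)-u_x^\sharp(y)=\tfrac18\sum_{\sigma,\sigma'=\pm1}\sigma\sigma'\,\E\big[F(\sigma x+\sigma'y)-F(b+\sigma x+\sigma'y)\big].$$
Using \eqref{N} for each fixed value of $b$, we obtain
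$$\|Q(\xi,\xi')-u_\xi^\sharp(\xi')\|_\g\le\tfrac12KM.$$
It remains to pair both parts of $Q(\xi,\xi')$ with $\eta(\xi,\xi')$ and use the inequality $\E\ip\phi\psi\le\|\phi\|_\g\|\psi\|_\g$. For the part $u_\xi^\sharp(\xi')$ we do this conditionally on $\xi$.
\end{proof}

For a finite-dimensional Hilbert space $(H,|\cdot|)$ we identify $u\otimes w\in H\otimes H$ with the operator $z\mapsto\ip zw u$. Dual norms on $H\otimes H$ refer to the Hilbert--Schmidt inner product. A second subscript on $\|\cdot\|_\g$ indicates the underlying norm.

\begin{lemma}\label{tensor}
Suppose that $X$ does not have type $2$, and let $\e>0$. There exist a finite-dimensional Hilbert space $H$, a linear contraction $A:X\to H$, a symmetric $B$-valued random vector $\xi$ with $\|A\xi\|_2=\frac12$, and mutually dual norms $\|\cdot\|_0$ and $\|\cdot\|_*$ on $H\otimes H$, invariant under transposition, such that
\begin{equation}\label{small}
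\|A\xi\otimes A\xi'\|_{\g,*}\le\e
\end{equation}
and, for all finite sequences $x_k\in X$ and $w_k\in H$ with $|w_k|\le1$,
\begin{equation}\label{mult}
\E\Big\|\sum_k\g_k\,Ax_k\otimes w_k\Big\|_0^2\le2\,\E\Big\|\sum_k\g_kx_k\Big\|^2.
\end{equation}
\end{lemma}

\begin{proof}
We distinguish two cases. In each we choose $x_1^*,\dots,x_d^*\in X^*$ and write $Jx:=(\ip x{x_i^*})_{i=1}^d\in\R^d$.

\emph{Case 1: $X^*$ does not have cotype $2$.} Choose the $x_i^*$ with $\sum_i\|x_i^*\|^2=1$ and $\E\|\sum_i\g_ix_i^*\|^2\le\e^2$. Regard $J$ as a surjection onto the Euclidean space $H:=J(X)$, and let $G$ be a standard Gaussian vector in $H$, independent of all other variables. Then $J^*G$ is distributed as $\sum_i\g_ix_i^*$.

We find $A$ by an extremal argument in the manner of Lewis \cite{Le}. The closure $D$ of $J(B)$ is compact. It is contained in $2J(B)$, because $J(B)$ is a convex neighbourhood of $0$ in $H$. Let $\Sigma$ maximize $\tr\Sigma^{1/2}$ on the compact set
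$$\mathcal C:=\operatorname{conv}\{u\otimes u:\ u\in D\},$$
and let $\tau$ be the maximum. Choose $u_i\in D$ with $i$-th coordinate $\|x_i^*\|$. The matrix $V$ with columns $\|x_i^*\|u_i$ has trace $1$, and $VV^t\in\mathcal C$. Hence $\tau\ge\tr(VV^t)^{1/2}\ge1$.

The operator $\Sigma$ is invertible on $H$. Indeed, $\mathcal C$ contains $\delta I$ for some $\delta>0$, and for singular $\Sigma$ we would have
$$\tr\big((1-s)\Sigma+s\delta I\big)^{\frac12}\ge\tau\sqrt{1-s}+\sqrt{s\delta}>\tau$$
for small $s>0$. Differentiating along the segment from $\Sigma$ to $u\otimes u$ now gives $\ip{\Sigma^{-1/2}u}u\le\tau$ for $u\in D$. Thus $A:=\tau^{-1/2}\Sigma^{-1/4}J$ is a contraction.

Since $D\subseteq2J(B)$, there is a symmetric $B$-valued $\xi$ for which $J\xi$ has covariance $\frac14\Sigma$. Then $\|A\xi\|_2=\frac12$. Moreover $A^*A\xi=\tau^{-1}J^*\Sigma^{-1/2}J\xi$, and $\Sigma^{-1/2}J\xi$ has covariance $\frac14I$. Therefore $\|A^*A\xi\|_\g\le\e/2$.

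As $A^*$ is injective, we may define a norm by
$$\|Z\|_*^2:=\E\|A^*ZG\|^2+\E\|A^*Z^tG\|^2.$$
By Fubini's theorem and the independence of $\xi$ and $\xi'$,
$$\|A\xi\otimes A\xi'\|_{\g,*}^2=2\,\mathbb E_G\big\|\ip G{A\xi'}A^*A\xi\big\|_\g^2=2\|A\xi\|_2^2\,\|A^*A\xi\|_\g^2,$$
which proves \eqref{small}. For \eqref{mult}, put $\theta_k:=\sqrt{\pi/2}\,|w_k|\operatorname{sgn}\ip G{w_k}$, so that $\E\theta_kG=w_k$. For every $Z$,
$$\Big\langle\sum_k\g_k\,Ax_k\otimes w_k,\,Z\Big\rangle=\mathbb E_G\Big\langle\sum_k\g_k\theta_kx_k,\,A^*ZG\Big\rangle.$$
Hence $\|\sum_k\g_kAx_k\otimes w_k\|_0^2\le\mathbb E_G\|\sum_k\g_k\theta_kx_k\|^2$. Since $\theta_k^2\le\pi/2$, the contraction principle gives \eqref{mult}.

\emph{Case 2: $X^*$ has cotype $2$.} A $K$-convex space whose dual has cotype $2$ has type $2$, and a space is $K$-convex if and only if its dual is; see \cite[Chapter 13]{DJT}. So $X^*$ is not $K$-convex. By Pisier's theorem \cite{Pi} it then contains almost isometric copies of $l^1_d$ for every $d$. Choose the $x_i^*$ of norm at most one such that $\|\sum_ia_ix_i^*\|\ge\frac23\sum_i|a_i|$ for all scalars $a_i$. By separation, the convex set $J(B)$ contains $(-\frac23,\frac23)^d$.

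Let $H:=\R^d$ and $A:=d^{-1/2}J$. Choose a symmetric $B$-valued $\xi$ for which $J\xi$ is uniformly distributed on $\{\pm\frac12\}^d$. In terms of the operator norm and the trace norm, put
$$\|Z\|_*:=\frac{\sqrt d}{\kappa_d}\|Z\|_{\rm op},\qquad\|W\|_0:=\frac{\kappa_d}{\sqrt d}\|W\|_{\rm tr}.$$
The entries of $A\xi\otimes A\xi'$ are centered and uncorrelated, with variance $(4d)^{-2}$. A standard Gaussian $d\times d$ matrix $\Gamma$ satisfies $\E\|\Gamma\|_{\rm op}^2\le Cd$. So the left-hand side of \eqref{small} is at most $C/\kappa_d$, which is less than $\e$ for large $d$.

For \eqref{mult}, let $W:=\sum_k\g_kJx_k\otimes w_k$ and $\Sigma:=\sum_kJx_k\otimes Jx_k$. With negative powers taken on the range of $\Sigma$,
$$\E\|W\|_{\rm tr}^2\le\|\Sigma^{\frac14}\|_{\rm HS}^2\,\E\|\Sigma^{-\frac14}W\|_{\rm HS}^2\le(\tr\Sigma^{\frac12})^2.$$
The sum $\sum_k\g_kJx_k$ is distributed as $\sum_{i\le d}\g_i\Sigma^{1/2}e_i$, and $\tr\Sigma^{1/2}\le\sum_i|\Sigma^{1/2}e_i|_\infty$. Applying \eqref{max} in $l^\infty_d$, we obtain
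$$\Big(\frac{\kappa_d}d\tr\Sigma^{\frac12}\Big)^2\le\E\Big|\sum_k\g_kJx_k\Big|_\infty^2\le\E\Big\|\sum_k\g_kx_k\Big\|^2.$$
This proves \eqref{mult}, whose left-hand side equals $(\kappa_d/d)^2\,\E\|W\|_{\rm tr}^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
If $X$ satisfies the geometric condition in (i) or (ii), we extend by composing with the retraction of Theorem \ref{thm1}. It remains to construct the polynomials.

Call a symmetric bilinear map $Q$ \emph{admissible} with constant $a$ if
$$\|Q(\phi,\psi)\|_\g\le a\|\phi\|_\g\|\psi\|_\infty$$
for all random vectors $\phi,\psi$ on a common space. Then $P(x):=Q(x,x)$ is $\g$-Lipschitz on bounded sets, because $P(\phi)-P(\psi)=Q(\phi-\psi,\phi+\psi)$. Also, $P(x_0+sx)-s^2P(x)$ is a continuous affine function of $x$. So if $P$ extends from some ball within one of our two classes, it extends from $2B$, and we need only exclude the latter.

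\emph{Spaces of type $2$.} Choose $e\in X$ and $x^*\in X^*$ of norm one with $\ip e{x^*}=1$, and put
$$Q(x,y):=\tfrac12\big(\ip x{x^*}y+\ip y{x^*}x\big).$$
This map is admissible, since $\|\ip\psi{x^*}\phi\|_\g\le\|\phi\|_\g\|\psi\|_\infty$ and
$$\|\ip\phi{x^*}\psi\|_\g\le T_2^\g(X)\|\ip\phi{x^*}\|_2\|\psi\|_\infty\le T_2^\g(X)\|\phi\|_\g\|\psi\|_\infty.$$
The operator $Ux:=x+\ip x{x^*}e$ is invertible. If $F:X\to X$ is a $\g$-Lipschitz extension of $P|_{2B}$, then
$$x\mapsto\tfrac12U^{-1}\big(F(x+e)-F(x-e)\big)$$
is a $\g$-Lipschitz cut-off. By Theorem \ref{thm1}, $X$ then has an equivalent Hilbert norm.

\emph{Spaces without type $2$.} Here we exclude $L^2_\g$-Lipschitz extensions, and with them $\g$-Lipschitz ones. Given $\e>0$, apply Lemma \ref{tensor}. Let $Y$ be $H\otimes H$ with the norm $\max\{\|\cdot\|_0,\|\cdot\|_{\rm HS}\}$, and put
$$Q(x,y):=\tfrac12(Ax\otimes Ay+Ay\otimes Ax),\qquad\eta(x,y):=Ax\otimes Ay.$$
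In Hilbert spaces the norms $\|\cdot\|_\g$ and $\|\cdot\|_2$ coincide, so
$$\|A\phi\otimes A\psi\|_{\g,{\rm HS}}\le\|A\phi\|_\g\|\psi\|_\infty\le\|\phi\|_\g\|\psi\|_\infty.$$
Together with \eqref{mult}, this shows that $Q$ is admissible with constant $2$.

The norm of $Y^*$ is dominated both by $\|\cdot\|_*$ and by $\|\cdot\|_{\rm HS}$. In $Y^*$ we therefore have $\|\eta(\xi,\xi')\|_\g\le\e$, and $\|\eta(x,\xi')\|_\g\le1$ for $x\in B$. Furthermore $2\ip{Q(x,y)}{\eta(x,y)}\ge|Ax|^2|Ay|^2$. By Lemma \ref{obstr}, the constant $K$ of any $L^2_\g$-Lipschitz extension of $P|_{2B}$ satisfies
$$\tfrac1{16}\le K\big(M\e+M^{-\frac12}\big).$$
For $\e<1$ the choice $M=\lceil\e^{-2/3}\rceil$ gives $K\ge c\,\e^{-1/3}$.

We thus have maps $Q_k:X\times X\to Y_k$, $k\ge1$, admissible with a common constant, such that every extension of $P_k|_{2B}$ has constant at least $4^k$. Fix $1\le p<\infty$ and let $Y$ now be the $l^p$-sum of the $Y_k$. The map $Q:=(2^{-k}Q_k)_{k\ge1}$ is admissible by the triangle inequality. An extension of $P|_{2B}$ with constant $K$ would project to extensions of $P_k|_{2B}$ with constants $2^kK$, which is impossible for large $k$.

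\emph{The spaces $L^p$, $1\le p<2$.} Let $d\ge2$ and $\alpha:=d^{\frac1p-\frac12}$, and let $p'$ be the conjugate exponent. For $x,y\in l^p_d$ put
$$Q(x,y):=\frac{x\otimes y+y\otimes x}{2\alpha}\in l^p_{d^2},\qquad\eta(x,y):=\alpha\,x\otimes y\in l^{p'}_{d^2}.$$
For $l^p$-valued random vectors, $\|\phi\|_\g$ is equivalent to $(\sum_i\|\phi_i\|_2^p)^{1/p}$, uniformly in the dimension. By H\"older's inequality and $|\cdot|_2\le|\cdot|_p$,
$$\Big(\sum_{j=1}^d\|\phi_i\psi_j\|_2^p\Big)^{\frac1p}\le\alpha\Big(\sum_{j=1}^d\|\phi_i\psi_j\|_2^2\Big)^{\frac12}\le\alpha\|\phi_i\|_2\|\psi\|_\infty.$$
So $Q$ is admissible with a constant independent of $d$.

Let $\xi$ be uniformly distributed on $\{\pm e_1,\dots,\pm e_d\}$. A standard Gaussian vector in $l^{p'}_k$ has $L^2$-norm at most $Ck^{1/p'}\sqrt{\log k}$ for $k\ge2$, and $d^{\frac1{p'}-\frac12}=\alpha^{-1}$. It follows that
$$\|\eta(\xi,\xi')\|_\g\le C\alpha^{-1}\sqrt{\log d},\qquad\|\eta(\pm e_i,\xi')\|_\g\le C\sqrt{\log d}.$$
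Since $2\ip{Q(\xi,\xi')}{\eta(\xi,\xi')}\ge1$, Lemma \ref{obstr} with $M=\lceil\alpha^{2/3}\rceil$ gives $K\ge c\,\alpha^{1/3}/\sqrt{\log d}$ for every extension. This bound tends to infinity with $d$.

An infinite-dimensional $L^p$-space $X$ contains a contractively complemented isometric copy of $l^p$. Composing with contractive projections of $X$ onto $l^p_d$, we obtain maps $Q_k$ as in the previous step, with $Y_k=l^p_{d_k^2}$. The $l^p$-sum of these spaces is $l^p$, which is complemented in $X$. So the resulting polynomial has no extension with values in $X$ either.
\end{proof}

We do not know whether $Y=X$ can be achieved for every space without type $2$.

\medskip
These results bear on stochastic differential equations. For a step function $\phi:(0,1)\to X$ and a Brownian motion $W$, the number $\|\phi\|_\g$ is the $L^2$-norm of $\int_0^1\phi\,dW$. Thus \eqref{N} is the kind of estimate that a fixed point argument requires of a diffusion coefficient, and van Neerven, Veraar and Weis \cite{NVW} based their theory of stochastic evolution equations in UMD spaces on $L^2_\g$-Lipschitz coefficients. Their local theory \cite[Section 8]{NVW} assumes that the coefficient agrees on each ball with a globally $L^2_\g$-Lipschitz function. Theorem \ref{thm3} shows that, for arbitrary target spaces, this is the same as being $L^2_\g$-Lipschitz on each ball exactly when $X$ has type $2$. On $L^p(0,1)$ with $1<p<2$ the two conditions differ already for quadratic polynomials from the space to itself. We make no claim that equations with such coefficients are ill-posed, only that they cannot be reduced to the global theory by changing the coefficient outside a ball.

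\end{document}
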